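# The Quantum Communication Complexity of Product Metrics via Poincaré Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni, Jayram and Pătraşcu showed that a Poincaré-type inequality for a distance threshold problem forces linear classical communication for its max-product. We ask what such an inequality is worth against quantum players. Let $\alpha\in[0,1]$ be the best constant in a Poincaré inequality for a nontrivial threshold problem on a finite domain. We prove that its $n$-fold max-product requires $\Omega(1+\sqrt{\alpha n})$ qubits, even with prior entanglement, and that this is optimal whenever $\alpha\le 1/2$. With $r$ messages it requires $\Omega(\alpha n/(r\log 2r))$ qubits, which is optimal up to logarithmic factors when $\alpha\le1/2$ and $r\le\sqrt{\alpha n}$.

Consequently, a constant approximation to the Ulam or edit distance on strings of length $d$ requires $\Omega(\sqrt{\log d/\log\log d})$ qubits. Also, all sum-products of a family of finite metrics have protocols of constant cost and constant approximation, classical or quantum, exactly when the family embeds into squared Euclidean space with bounded distortion.

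The proof lets the probability of a far coordinate take complex values. The Poincaré inequality keeps the resulting matrix a contraction on a disc of radius $\Omega(\alpha)$.

## 1 Introduction

Alice and Bob each hold $n$ points of a metric space. They must decide whether all $n$ corresponding pairs are near or some pair is far. Andoni, Jayram and Pătraşcu [AJP10] proved a classical lower bound for this *max-product* problem from a Poincaré-type inequality on one coordinate, and applied it to edit distance. Allowing the players to exchange qubits raises three questions.

**cost:** Does a Poincaré inequality still force the communication to grow polynomially with $n$?

**interaction:** How many messages does a quantum saving require?

**geometry:** Does any other feature of the metric affect the growth?

**Quantum communication.** Let $g$ be the near/far problem on one coordinate, over a finite domain with at least one far pair. Let $g^{\vee n}$ be the OR of $n$ copies. The *Poincaré constant* $\alpha=\alpha(g)$ measures how badly Hilbert space separates near from far: it is the least squared distance to which all near pairs can be brought while far pairs stay at distance at least $1$. Our main result is that
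$$\mathrm{QCC}(g^{\vee n})=\Theta\big(1+\sqrt{\alpha n}\big)\qquad\text{whenever }\alpha\le 1/2 .$$
The lower bound holds for all $\alpha$, and comes with a strong direct product theorem once $\alpha n$ exceeds a constant. The upper bound needs some restriction, since $\alpha$ never exceeds $1$ while $g$ alone may be arbitrarily hard.

For $\alpha\le1/2$ the classical complexity is $\Theta(1+\alpha n)$. So the quantum advantage is exactly quadratic for this whole class of promise problems. The advantage also requires interaction: for every $g$, a protocol with $r$ messages needs $\Omega(\alpha n/(r\log 2r))$ qubits.

**Earlier work.** If the matrix of $g$ contains a $2\times2$ copy of AND, then $g^{\vee n}$ contains set disjointness; see [BBGK18] for OR-compositions of this kind. Disjointness has quantum complexity $\Theta(\sqrt n)$ [Raz03, AA05] and obeys a strong direct product theorem [KŠW07]. Its $r$-message lower bound rose from $\Omega(n/r^2)$ [JRS03] to $\Omega(n/(r\log^8 r))$ [BGK+15], and recently to the optimal $\Omega(n/r)$ [YZ26]. For disjointness itself, our trade-off is weaker than the last of these by a factor $\log 2r$.

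As observed in [AJP10], the triangle inequality excludes a copy of AND once the approximation factor reaches $3$. In that regime, the closest quantum result we know concerns the line, with distance at most $1$ against distance $m$. There Jain, Radhakrishnan and Sen [JRS03] state the bound $\Omega(n/(r^3m^{r+1}))$, which becomes trivial after logarithmically many messages. We obtain $\Omega(n/(m^2r\log 2r))$, and $\Theta(1+\sqrt n/m)$ with unrestricted interaction.

**Metric embeddings.** Andoni, Krauthgamer and Razenshteyn [AKR15] used the theorem of [AJP10] to show that sketchable norms embed into $\ell_{1-\varepsilon}$, and into $\ell_1$ if they are closed under sum-products. Khot and Naor [KN19] showed that the first statement fails for general metrics. We prove an analogue of the second for every finite metric.

If the metric needs distortion $\kappa$ to embed into squared Euclidean space, then for $D\le\kappa/8$, approximating some sum-product of it within $D$ takes $\Omega(\sqrt{\kappa/D})$ qubits, or $\Omega(\kappa/D)$ classical bits. For $D\ge2\kappa$, constantly many bits suffice.

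For the Ulam and edit distances we obtain $\Omega(\sqrt{\log d/\log\log d})$ qubits at constant approximation. Combining [AJP10] with the generic exponential simulation of quantum protocols [SZ08] gives only $\Omega(\log\log d)$.

**Technical contribution.** The classical proof applies the Poincaré inequality to the square root of the transcript distribution. A quantum protocol has no transcript, so we apply the inequality to the input distribution instead. Its matrix is proportional to $I-L_0-\zeta L_1$, where $L_0$ and $L_1$ are Laplacians of near and far pairs, and $\zeta$ controls the probability of a far pair.

The inequality makes this matrix a contraction for all complex $\zeta$ with $|\zeta|\le\alpha/16$, and tensor products of contractions are contractions. The acceptance probability of a $c$-qubit protocol is therefore at most $4^c$ in modulus on a disc. On the positive real axis it is a true probability. The maximum principle then gives the lower bound. Reducing to a univariate polynomial is the idea of Razborov [Raz03], who relied on an explicit diagonalization for disjointness. Here the two Laplacians need not commute.

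For bounded interaction we follow the plan of [BGK+15]: compress many copies of a protocol and contradict a direct product theorem. The new obstacle is that one far pair can carry an unbounded amount of information. We remove it by spectrally sparsifying the Poincaré inequality.

**Organization.** Section 2 collects definitions and tools. Section 3 proves the main lower bound, Section 4 the matching protocol, and Section 5 the trade-off. Section 6 gives the applications.

## 2 Preliminaries

Quantum protocols may use any finite-dimensional prior entanglement. Messages have fixed lengths, Bob produces the output, and the error is at most $1/3$ on legal inputs. We write $\mathrm{QCC}(f)$ for the least number of qubits needed for $f$, and $\mathrm{CC}(f)$ for its classical public-coin complexity. We may assume that all operations before Bob's final measurement are isometries that use the inputs only as controls.

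### 2.1 Poincaré Constants

A *distance function* is a symmetric partial function $g:\mathcal X^2\to\{0,1\}$ with $g(x,x)=0$. Pairs of value $0$ are *near* and pairs of value $1$ are *far*. Throughout, $\mathcal X$ is finite and some pair is far. The function $g^{\vee n}(\mathbf x,\mathbf y)=\bigvee_i g(x_i,y_i)$ is defined when all its terms are.

**Notation.** For $\rho:\mathcal X\to\ell_2$, let $d_\rho(x,y)=\|\rho(x)-\rho(y)\|^2$.

**Definition 2.1.** *The Poincaré constant $\alpha(g)$ is the largest $\alpha$ for which there are distributions $\eta_0$ on near pairs and $\eta_1$ on far pairs such that*
$$\mathbb E_{\eta_0}d_\rho\ \ge\ \alpha\,\mathbb E_{\eta_1}d_\rho\qquad\text{for all }\rho:\mathcal X\to\ell_2 .\tag{2.1}$$

Mapping $\mathcal X$ to orthonormal vectors shows that $\alpha\le1$. The maximum exists by compactness, and both distributions can be taken symmetric. The following duality argument is that of [LLR95].

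**Lemma 2.1.** *Let $E_0,E_1$ be sets of pairs, with positive numbers $u_e$ for $e\in E_0$ and $l_e$ for $e\in E_1$. Suppose no $\rho$ has $d_\rho\le u$ on $E_0$ and $d_\rho\ge l$ on $E_1$. Then there are nonnegative weights $w_0$ on $E_0$ and $w_1$ on $E_1$, not all zero, with $\sum w_0u\le\sum w_1l$ and $\sum w_0d_\rho\ge\sum w_1d_\rho$ for all $\rho$.*

*Proof.* The vectors $(d_\rho|_{E_0},d_\rho|_{E_1})$ form a convex cone that misses the open convex set $\{(s,t):s<u,\ t>l\}$. Take a nonzero functional $(w_0,-w_1)$ that is nonnegative on the cone and nonpositive on the open set. The latter condition forces $w_0,w_1\ge0$ and $\sum w_0u\le\sum w_1l$. □

The $(a,\beta)$-*Poincaré inequality* of [AJP10] asks that $\mathbb E_{\eta_0}\frac12d_\rho\ge a\,\mathbb E_{\eta_1}\frac12d_\rho-\beta$ for all maps $\rho$ to nonnegative unit vectors. Its additive term can be removed.

**Lemma 2.2.** *(i) For every $a'>\alpha(g)$, some $\rho$ has $d_\rho\le a'$ on near pairs and $d_\rho\ge1$ on far pairs.*

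*(ii) If $g$ satisfies an $(a,\beta)$-Poincaré inequality with $\beta\le a/2$, then $\alpha(g)\ge a/6$.*

*Proof.* (i) Otherwise Lemma 2.1 gives weights with $\sum w_1\ge a'\sum w_0$. Hence $w_1\neq0$, and an injective $\rho$ shows that $w_0\ne0$. Normalizing the weights gives (2.1) with constant $a'$, a contradiction.

(ii) Take $\rho$ from (i). Square roots of Gaussian densities centered at the points $\rho(x)$, with a suitable variance, are nonnegative unit vectors with inner products $e^{-2d_\rho}$. Applying the inequality to finer and finer discretizations of them gives $2a'\ge a(1-e^{-2})-\beta\ge a/3$. Let $a'$ decrease to $\alpha(g)$. □

### 2.2 Quantum Protocols

The first fact we need is standard [Yao93, Kre95, LS09]. Appendix A recalls its proof.

**Proposition 2.1.** *Let $p(x,y)$ be the acceptance probability of a $c$-qubit protocol in which each player has $N$ possible inputs. For every complex $N\times N$ matrix $P$ of operator norm at most $1$,*
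$$\Big|\frac1N\sum_{x,y}P(x,y)\,p(x,y)\Big|\le4^c .$$

Run a protocol $\mathcal P$ on the state $\sum_{x,y}\sqrt{\nu(x,y)}\,|x\rangle|y\rangle|x,y\rangle_R$, where $R$ belongs to neither player. While a message $M$ is in transit, let $A$ and $B$ be everything held by Alice and Bob. The global state is pure, so
$$F_M(\nu):=\mathrm I(M:R\mid B)=\mathrm I(M:R\mid A)=H(M\mid A)+H(M\mid B).\tag{2.2}$$
The last expression does not involve $R$, and can be evaluated with classical inputs drawn from $\nu$. The *quantum information cost* is $\mathrm{QIC}(\mathcal P,\nu)=\frac12\sum_MF_M(\nu)$.

**Proposition 2.2. (Compression [Tou15])** *Fix $\mathcal P$, $\nu$ and $\varepsilon>0$. For all large $k$ there is a protocol with at most $k(\mathrm{QIC}(\mathcal P,\nu)+\varepsilon)$ qubits whose joint distribution of inputs and outputs under $\nu^k$ is within total variation $\varepsilon$ of that of $k$ independent runs of $\mathcal P$.*

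### 2.3 Sparsification

A weighted graph is a symmetric nonnegative matrix $W$. Its Laplacian is defined by $f^{\mathsf T}L(W)f=\frac12\sum_{u,v}W(u,v)(f(u)-f(v))^2$.

**Proposition 2.3. ([BSS12])** *Every weighted graph $W$ on $V$ has a loopless reweighted subgraph $G$ with at most $9|V|$ edges such that $L(W)\preceq L(G)\preceq4L(W)$.*

## 3 Quantum Lower Bounds via Analytic Continuation

Fix $g$ with $\alpha=\alpha(g)>0$. We may replace a point by several copies, which are near one another and inherit its near and far pairs. Any protocol for $g^{\vee n}$ also works on the copies. This lets us put (2.1) in a normal form, whose edge bound will be needed only in Section 5.

**Lemma 3.1.** *There are a finite set $V$ of copies of points of $\mathcal X$ and loopless weighted graphs $W_0,W_1$ on $V$ such that:*

1. *the edges of $W_0$ are near, the edges of $W_1$ are far, and each graph has at most $9|V|$ edges;*
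2. *all weighted degrees are at most $1/4$, and the average weighted degree of $W_1$ is at least $1/64$;*
3. *$L(W_0)\succeq\frac\alpha8L(W_1)$.*

*Proof.* Let $\pi_b$ be the marginal of $\eta_b$, and put $\mu=(\pi_0+\pi_1)/2$ and $N=|\mathcal X|$. Take $N_x=\lceil N\mu(x)\rceil$ copies of $x$, so that $|V|\le2N$. For copies $u$ of $x$ and $v$ of $y$, set
$$A_b(u,v)=\frac{N\eta_b(x,y)}{N_xN_y},\qquad K(u,v)=\frac{[x=y]}{N_x}.$$
The entries of $A_b$ sum to $N$, its row sums are at most $2$, and $A_1$ has no loops. The row sums of $K$ equal $1$.

For $f:V\to\mathbb R$, let $\bar f(x)$ and $s_x$ be its mean and variance over the copies of $x$. Then
$$f^{\mathsf T}L(A_b)f=\frac N2\,\mathbb E_{\eta_b}d_{\bar f}+N\sum_x\pi_b(x)s_x,\qquad f^{\mathsf T}L(K)f=\sum_xN_xs_x\ge\frac N2\sum_x\pi_1(x)s_x .$$
By (2.1) and $\alpha\le1$, it follows that $L(A_0+2K)\succeq\alpha L(A_1)$.

Apply Proposition 2.3 to $A_0+2K$ and to $A_1$, obtaining $G_0$ and $G_1$. Then $L(G_0)\succeq\frac\alpha4L(G_1)$. Comparing diagonal entries of the Laplacians shows that the weighted degrees are at most $16$ in $G_0$ and at most $8$ in $G_1$. It also shows that the degrees of $G_1$ sum to at least $N\ge|V|/2$. Take $W_0=G_0/64$ and $W_1=G_1/32$. □

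Write $L_b=L(W_b)$ and define
$$P(\zeta)=I-L_0-\zeta L_1\qquad(\zeta\in\mathbb C).$$
For $\zeta\in[0,1]$, the matrix $\sigma_\zeta=P(\zeta)/|V|$ is a distribution on legal pairs with uniform marginals. It gives far pairs probability at least $\zeta/64$, and probability zero when $\zeta=0$. Moreover, $\sigma_\zeta=(1-\zeta)\sigma_0+\zeta\sigma_1$.

**Lemma 3.2.** *If $|\zeta|\le\alpha/16$, then $\|P(\zeta)\|\le1$.*

*Proof.* For $f\in\mathbb C^V$ put $e_b=\langle f,L_bf\rangle$. Property 3 gives $|\zeta|e_1\le e_0/2$. Property 2 gives $0\preceq L_b\preceq I/2$, so $\|L_bf\|^2\le e_b/2$. Since $|\zeta|\le1/16$,
$$\|(L_0+\zeta L_1)f\|\le\sqrt{e_0/2}+\sqrt{e_0/64}\le\sqrt{e_0}.$$
Therefore $\|P(\zeta)f\|^2\le\|f\|^2-2(e_0-|\zeta|e_1)+e_0\le\|f\|^2$. □

The next lemma is the classical two-constants estimate for a slit disc.

**Lemma 3.3.** *Let $0<\tau<1$ and $a,b\ge0$. If a polynomial $h$ satisfies $|h|\le e^a$ on the closed unit disc and $|h|\le e^{-b}$ on $[\tau,1]$, then $\ln|h(0)|\le-b+2\sqrt\tau\,(a+b)$.*

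*Proof.* On the half-disc $\{|s|<1,\ \mathrm{Re}\,s>0\}$, consider
$$u(s)=\ln\Big|h\Big(\frac{\tau-s^2}{1-\tau s^2}\Big)\Big|+b-(a+b)\frac4\pi\,\mathrm{Re}\arctan s .$$
This function is subharmonic and bounded above. The argument of $h$ lies in the unit disc, and it lies in $[\tau,1]$ when $s$ is on the diameter. The function $\frac4\pi\mathrm{Re}\arctan s$ equals $0$ on the diameter and $1$ on the arc. Thus $\limsup u\le0$ at every boundary point other than $\pm i$, and the extended maximum principle gives $u\le0$. Evaluate at $s=\sqrt\tau$. □

For $n\ge320$, put $w=320/n$, $\nu_0=\sigma_0^n$ and $\nu_1=\sigma_w^n$. Under $\nu_b$, the value of $g^{\vee n}$ is $b$ except with probability at most $(1-w/64)^n\le e^{-5}$.

In the *guessing game*, a hidden string $t\in\{0,1\}^k$ is uniform. The players receive $k$ independent blocks, the $j$th drawn from $\nu_{t_j}$. They win if Bob outputs a string within Hamming distance $k/10$ of $t$.

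**Theorem 3.1.** *If $\alpha n\ge10^{10}$, a protocol with $c$ qubits wins the guessing game with probability at most*
$$\exp\Big(\frac{10^5c}{\sqrt{\alpha n}}-\frac k{10}\Big).$$

*Proof.* Let $p_t(\mathbf x,\mathbf y)$ be the probability that the output on $(\mathbf x,\mathbf y)$ is within $k/10$ of $t$. Define the polynomial
$$h(z)=\mathbb E_t\ \frac1{|V|^{nk}}\sum_{\mathbf x,\mathbf y}\Big[\bigotimes_{j=1}^kP\big(\tfrac{\alpha z}{32}+wt_j\big)^{\otimes n}\Big](\mathbf x,\mathbf y)\ p_t(\mathbf x,\mathbf y).$$
The winning probability is $h(0)$. Since $w\le\alpha/32$, Lemma 3.2 and Proposition 2.1 give $|h|\le4^c$ on the unit disc.

Let $\tau=3200\cdot320^2/(\alpha n)$ and $z\in[\tau,1]$. Then $\zeta=\alpha z/32\ge100nw^2$. The number $h(z)$ is the winning probability in the game whose block distributions are $\sigma_\zeta^n$ and $\sigma_{\zeta+w}^n$. We show that this game is hard even for a player who sees both inputs.

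The two block distributions arise from $n$ Bernoulli variables, of mean $\zeta$ or $\zeta+w$, by the same randomized map. Hence their relative entropy satisfies
$$\mathrm{KL}(\sigma_{\zeta+w}^n\,\|\,\sigma_\zeta^n)\le \frac{nw^2}{\zeta(1-\zeta)}\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $1/10$. So they can be written as $\frac9{10}\xi+\frac1{10}\xi_b$ for $b=0,1$, with a common distribution $\xi$.

Condition on the set of blocks drawn from $\xi$. On that set, the bits $t_j$ are uniform and independent of the entire input. The number of wrong guesses therefore stochastically dominates $\mathrm{Bin}(k,0.45)$. Hoeffding's inequality gives $0\le h(z)\le e^{-2(0.35)^2k}\le e^{-k/5}$.

Apply Lemma 3.3 with $a=c\ln4$ and $b=k/5$, noting that $2\sqrt\tau\le4\cdot10^4/\sqrt{\alpha n}\le1/2$. □

**Corollary 3.1.** *Every distance function $g$ satisfies $\mathrm{QCC}(g^{\vee n})=\Omega(1+\sqrt{\alpha n})$, where $\alpha=\alpha(g)$. If $\alpha n\ge10^{10}$, a protocol with at most $10^{-7}k\sqrt{\alpha n}$ qubits solves $k$ instances of $g^{\vee n}$ with worst-case success probability at most $e^{-k/100}$.*

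*Proof.* Some communication is always needed, so assume $\alpha n\ge10^{10}$. Reduce the error to $1/100$ by repetition. The protocol then outputs $b$ under $\nu_b$ with probability at least $0.98$. By Markov's inequality, running it on every block wins the game with probability at least $0.8$. Theorem 3.1 with $k=20$ gives the first claim.

For the second, the vector of correct answers is within $k/10$ of $t$ with probability at least $1-10e^{-5}>0.93$. So the worst-case success probability is at most $e^{-0.09k}/0.93\le e^{-k/100}$. □

## 4 Quantum Protocols via Duality

When $\alpha$ is small, Lemma 2.2 lets the players test about $1/\alpha$ coordinates at constant cost. They then search through these noisy tests using the following lemma, proved in Appendix B.

**Lemma 4.1.** *Suppose each of $m$ items is near, far or neither. Suppose that for every $\delta\le 1/3$ an item can be tested with public coins and one message of $O(\log(1/\delta))$ bits, with error at most $\delta$ on near and far items. Then "all items are near" can be distinguished from "some item is far" with $O(\sqrt m)$ qubits, or with $O(m)$ classical bits.*

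**Theorem 4.1.** *If $\alpha=\alpha(g)\le1/2$, then*
$$\mathrm{QCC}(g^{\vee n})=\Theta(1+\sqrt{\alpha n}),\qquad\mathrm{CC}(g^{\vee n})=\Theta(1+\alpha n).$$
*For $1\le r\le\sqrt{\alpha n}$, there is also an $r$-message protocol with $O(\frac{\alpha n}r\log(2\alpha n))$ qubits. When some coordinate is far, these protocols need no promise on the other coordinates.*

*Proof.* The quantum lower bound is Corollary 3.1. The classical bound $\Omega(\alpha n)$, valid for all $\alpha$, is [AJP10, Corollary 3.1]; see [AKR15, Section 3] for public coins.

For the upper bounds, take $\rho$ from Lemma 2.2(i) with $a'=\max\{3\alpha/2,1/(2n)\}\le3/4$. Split the coordinates into $m=O(1+\alpha n)$ blocks of size at most $\lfloor3/(4a')\rfloor$. Each player concatenates the images under $\rho$ within a block. The two resulting vectors have squared distance at most $3/4$ if all pairs in the block are near, and at least $1$ if some pair is far. A Euclidean sketch [KOR00] distinguishes these cases with error $\delta$ using $O(\log(1/\delta))$ bits. Now apply Lemma 4.1.

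For $r$ messages, form $O(\alpha n/r^2)$ groups of $O(r^2)$ blocks, small enough that Lemma 4.1 handles a group within $r$ messages. If $r$ is below a constant, use single blocks and their one-message tests. Process all groups in parallel, with $O(\log2m)$ parallel repetitions each. □

We illustrate the theorem on the two examples of [AJP10].

**Example 4.1.** On $\{0,\dots,m\}$ with $m\ge2$, let near mean $|x-y|\le1$ and far mean $|x-y|=m$. Cauchy–Schwarz along the path and the map $x\mapsto x/m$ give $\alpha=1/m^2$. The quantum complexity of the max-product is thus $\Theta(1+\sqrt n/m)$.

**Example 4.2.** On $\{0,1\}^d$ with $d\ge2$, let near mean Hamming distance at most $1$ and far mean distance $d$. The short-diagonals inequality and the map $x\mapsto x/\sqrt d$ give $\alpha=1/d$. The quantum complexity of the max-product is $\Theta(1+\sqrt{n/d})$.

The matching bounds also show that grouping coordinates amplifies the Poincaré constant.

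**Corollary 4.1.** *There is an absolute $\alpha_0>0$ such that, if $\alpha(g)>0$ and $b=\lceil1/\alpha(g)\rceil$, then $\alpha(g^{\vee b})\ge\alpha_0$.*

*Proof.* Suppose $\bar\alpha=\alpha(g^{\vee b})\le1/2$. The complexity of $g^{\vee bN}=(g^{\vee b})^{\vee N}$ is both $\Omega(\sqrt N)$ and $O(1+\sqrt{\bar\alpha N})$. Let $N\to\infty$. □

## 5 Round Trade-offs via Information Cost

We first turn a protocol for many coordinates into a protocol of low information cost for fewer coordinates. Keep the notation of Section 3, now with block length $\ell\ge320$. Thus $w=320/\ell$, and we put $\nu=\frac12(\sigma_0^\ell+\sigma_w^\ell)$.

**Lemma 5.1.** *Let $\mathcal P$ compute $g^{\vee n}$ with $r$ messages and $c$ qubits, and let $m=\lfloor n/\ell\rfloor\ge1$. There is a protocol $\mathcal P'$ for $g^{\vee\ell}$, with no larger error, such that*
$$\mathrm{QIC}(\mathcal P',\nu)\le c/m+O(r\log\ell).$$

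*Proof.* The players share a coin consisting of a uniform permutation $\pi$ of $[n]$ and an independent uniform $J\in[m]$. It is stored as an entangled state, one copy each. They arrange $n$ slots and put their real input in slots $(J-1)\ell+1,\dots,J\ell$.

Every other slot is filled from prior entanglement with the state $\sum_{u,v}\sqrt{\sigma_0(u,v)}\,|u\rangle|v\rangle|u,v\rangle$. As in [Tou15], the third register goes to Alice for slots before the real ones, and to Bob for slots after them. The players run $\mathcal P$, using slot $s$ as coordinate $\pi(s)$. All added pairs are near, so this computes $g^{\vee\ell}$.

Fix a message $M$ of $q$ qubits. It suffices to prove that $F_M(\nu)\le2q/m+O(\log\ell)$.

*Conditioning on the exceptional coordinates.* To sample $(\mathbf X,\mathbf Y)\sim\nu$, first choose a set $Z\subseteq[\ell]$. With probability $1/2$ take it empty, and otherwise include each index independently with probability $w$. Then draw the pairs in $Z$ from $\sigma_1$ and the rest from $\sigma_0$. Let $E$ record $Z$ and the pairs in $Z$.

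Each index lies in $Z$ with probability $160/\ell$. Hence $\mathbb E|Z|=160$ and, by subadditivity, $H(Z)=O(\log\ell)$. Under $\sigma_1$, each endpoint is uniform, and the other is either equal to it or adjacent to it in $W_0\cup W_1$. That graph has average degree at most $36$. By Jensen's inequality, either endpoint has entropy at most $\log37$ given the other. Therefore
$$H(E\mid\mathbf X),\ H(E\mid\mathbf Y)\ \le\ H(Z)+160\log37=O(\log\ell).$$
Since $E$ is classical and $B$ contains $\mathbf Y$,
$$H(M\mid B)-H(M\mid BE)=\mathrm I(M:E\mid B)\le H(E\mid\mathbf Y).$$
The analogous bound holds for Alice. By (2.2),
$$F_M(\nu)\le\mathbb E_e\,F_M(\nu\mid E=e)+O(\log\ell).\tag{5.1}$$

*Averaging over the position of the real input.* Fix $e$ and put $z=|Z|$. Both players hold the coin, so by (2.2) the quantity $F_M(\nu\mid E=e)$ is the average of its values for fixed $(\pi,J)$.

Let $\omega$ record the coordinate assigned to each element of $Z$, together with the order in which $\pi$ lists the other $n-z$ coordinates. For every $J$, the map $\pi\mapsto\omega$ is a bijection onto the same set. Hence $\omega$ is independent of $J$.

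Given $\omega$, the state on which $\mathcal P$ runs does not depend on $J$. It has $z$ fixed coordinates and $n-z$ purified copies of $\sigma_0$. Call their purifying registers $R_1,\dots,R_{n-z}$, in the recorded order. For $0\le j\le m$, let $U_j=\{i\in[n-z]:i>j\ell-z\}$.

Bob holds his registers $B'$ from $\mathcal P$, together with $R_{U_J}$. The reference of the real input is part of $R_{U_{J-1}\setminus U_J}$. By monotonicity and the chain rule, the average of $F_M$ over $J$ is at most
$$\frac1m\sum_{j=1}^m\mathrm I\big(M:R_{U_{j-1}\setminus U_j}\mid B'R_{U_j}\big)=\frac1m\,\mathrm I\big(M:R_{U_0\setminus U_m}\mid B'R_{U_m}\big)\le\frac{2q}m .$$
Average over $\omega$ and substitute into (5.1). □

**Theorem 5.1.** *For every distance function $g$, an $r$-message quantum protocol for $g^{\vee n}$ communicates $\Omega\big(\alpha(g)\,n/(r\log2r)\big)$ qubits.*

*Proof.* First suppose $\alpha(g)\ge\alpha_0$. Reduce the error to $1/100$ by parallel repetition, and let $c$ be the resulting cost. Put $\ell=\lceil Cr^2\log^2(2r)\rceil$ for a large absolute constant $C$. If $n<\ell$, then $n/(r\log2r)=O(\sqrt n)$ and Corollary 3.1 suffices.

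Otherwise take $\mathcal P'$ from Lemma 5.1. The input distribution of the guessing game with block length $\ell$ is $\nu^k$, and independent runs of $\mathcal P'$ win with probability at least $0.8$. Compress them by Proposition 2.2 with $\varepsilon=0.1$. The hidden string is independent of the outputs given the inputs, so the compressed protocol wins with probability at least $0.7$. Letting $k\to\infty$ in Theorem 3.1 gives
$$10^{-6}\sqrt{\alpha_0\ell}\ \le\ \mathrm{QIC}(\mathcal P',\nu)+0.1\ \le\ \frac c{\lfloor n/\ell\rfloor}+O(r\log\ell).$$
Here $r\log\ell=O(\sqrt{\ell/C}\,\log C)$. For large $C$ the last term is at most half the left side. Hence $c=\Omega(n/\sqrt\ell)=\Omega(n/(r\log2r))$.

For general $g$ with $\alpha(g)>0$, let $b=\lceil1/\alpha(g)\rceil$. The claim is trivial if $n<b$. Otherwise apply the first case to $\lfloor n/b\rfloor$ copies of $g^{\vee b}$, using Corollary 4.1. □

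## 6 Applications to Product Metrics and Ulam Distance

Let $X$ be a finite metric space, $D\ge1$ and $\Delta>0$. In the *distance threshold estimation problem* $\mathrm{DTEP}(X,D,\Delta)$, near means distance at most $\Delta$ and far means distance above $D\Delta$. The spaces $\ell_\infty^n(X)$ and $\ell_1^n(X)$ carry the maximum and the sum of the $n$ coordinate distances.

**Corollary 6.1. (Max-product)** *Suppose $g=\mathrm{DTEP}(X,D,\Delta)$ has a far pair, and let $\alpha=\alpha(g)$. The quantum complexity of $\mathrm{DTEP}(\ell_\infty^n(X),D,\Delta)$ is $\Theta(1+\sqrt{\alpha n})$ if $\alpha\le1/2$, and $\Omega(\sqrt n)$ if $\alpha>1/2$. The second case holds whenever $\mathrm{CC}(g)$ exceeds an absolute constant.*

*Proof.* Apply Corollary 3.1 and Theorem 4.1. The last claim is Theorem 4.1 with $n=1$. □

For sum-products we use a reduction from [AJP10]. If $g=\mathrm{DTEP}(X,D',\Delta)$ and $n\le D'/D$, then
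$$\text{every protocol for }\mathrm{DTEP}(\ell_1^n(X),D,n\Delta)\text{ computes }g^{\vee n}.\tag{6.1}$$
Let $\kappa(X)$ be the least $\kappa\ge1$ for which some $\rho$ satisfies $d_X\le d_\rho\le\kappa d_X$.

**Corollary 6.2. (Sum-product)** *Let $\kappa=\kappa(X)$. If $D\ge2\kappa$, then $\mathrm{DTEP}(\ell_1^k(X),D,\Delta)$ has an $O(1)$-bit protocol for all $k$ and $\Delta$. If $1\le D\le\kappa/8$, then for some $k$ and $\Delta$ it has quantum complexity $\Omega(\sqrt{\kappa/D})$ and classical complexity $\Omega(\kappa/D)$.*

*Proof.* For the first claim, concatenate the embeddings of the coordinates and use a Euclidean sketch.

For the second, apply Lemma 2.1 to all pairs of distinct points, with $u=\frac\kappa2d_X$ and $l=d_X$. This gives weighted graphs $w_0,w_1$ on $X$, both nonzero as in Lemma 2.2, such that
$$L(w_0)\succeq L(w_1),\qquad m_1\ge\tfrac\kappa2m_0>0,\qquad\text{where }m_b=\frac1{|X|}\sum_{x,y}w_b(x,y)d_X(x,y).$$
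For a large integer $T$, define symmetric stochastic matrices on $Y=\ell_1^{T^2}(X)$ by
$$K_b=\big(e^{-L(w_b)/T}\big)^{\otimes T^2}=e^{-\Lambda_b}.$$
Here $\Lambda_b$ is the sum of the copies of $L(w_b)/T$ acting on the coordinates, so $\Lambda_0\succeq\Lambda_1\succeq0$. The function $\phi(s)=s/(1+s)$ is operator monotone on $[0,\infty)$ and satisfies $\phi(s)\le1-e^{-s}\le2\phi(s)$. Hence
$$I-K_0\succeq\phi(\Lambda_0)\succeq\phi(\Lambda_1)\succeq\tfrac12(I-K_1).$$
In other words, the distributions $\eta_b=K_b/|Y|$ satisfy $\mathbb E_{\eta_0}d_\rho\ge\frac12\mathbb E_{\eta_1}d_\rho$ for every $\rho$.

Under $\eta_b$, the distance in $Y$ is a sum of $T^2$ independent terms. Each has mean $m_b/T+O(T^{-2})$ and second moment $O(1/T)$, with constants independent of $T$. Put $\Delta'=2Tm_0$. By Chebyshev's inequality, with probability $1-O(1/T)$ the distance is at most $\Delta'$ under $\eta_0$, and exceeds $Tm_1/2\ge\frac\kappa8\Delta'$ under $\eta_1$.

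Conditioning on these events changes the expectation of any $[0,1]$-valued function by $O(1/T)$. So for large $T$, the function $g=\mathrm{DTEP}(Y,\kappa/8,\Delta')$ satisfies a $(\frac12,\frac14)$-Poincaré inequality. Lemma 2.2(ii) gives $\alpha(g)\ge1/12$. Apply (6.1) with $n=\lfloor\kappa/(8D)\rfloor$, followed by Corollary 3.1 or the classical bound $\Omega(\alpha n)$ of [AJP10]. □

The Ulam distance between two permutations of length $d$ is $d$ minus the length of a longest common subsequence. It is within a factor two of their edit distance.

**Theorem 6.1.** *For all large $d$ and $1\le D\le\log d/\log\log d$, there is a threshold at which $D$-approximating the Ulam distance requires*
$$\Omega\Big(\sqrt{\frac{\log d}{D\log\log d}}\Big)\ \text{qubits, and}\quad\Omega\Big(\frac{\log d}{D\,r\log(2r)\log\log d}\Big)\ \text{qubits with }r\text{ messages}.$$
*The same bounds hold for the edit distance on $\{0,1\}^d$.*

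*Proof.* Let $d'=\lfloor\sqrt d\rfloor$. We use [AK10, Theorem 1.1], in the form of [AJP10, Theorem 4.2]. For every constant $C$ there are $D'=\Omega(\log d'/\log\log d')$ and $\Delta\ge(d')^{0.1}$ such that the Ulam problem $g$ with length $d'$, approximation $D'$ and threshold $\Delta$ has $\mathrm{CC}(g)>C$. For large $C$, Corollary 6.1 gives $\alpha(g)>1/2$.

Let $n=\lfloor D'/D\rfloor$. We may assume $n\ge1$, as otherwise the claimed bounds are $O(1)$. Concatenate $n$ permutations over disjoint alphabets, and pad to length $d$ with a common suffix of new symbols. Ulam distances add under this operation. The bounds follow from (6.1), Corollary 3.1 and Theorem 5.1.

For binary strings, replace each symbol by a public random bit. By [AK10, Theorem 1.2], this never increases the edit distance of two permutations. It decreases that distance by at most a constant factor, except with probability exponentially small in the distance. The reduction uses no communication and changes $D$ by a constant factor. □

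## A Acceptance Probabilities

*Proof of Proposition 2.1.* Let $\Phi$ be the shared state. Expanding each transmitted qubit in the standard basis writes the final state as $\sum_{s\in\{0,1\}^c}(A_{x,s}\otimes B_{y,s})\Phi$, where every $A_{x,s}$ and $B_{y,s}$ is a contraction. Let $\Pi_y$ be Bob's accepting projector. Then $p(x,y)=\langle a_x,b_y\rangle$ for
$$a_x=\bigoplus_{s,s'}(A_{x,s'}^*A_{x,s}\otimes I)\Phi,\qquad b_y=\bigoplus_{s,s'}(I\otimes B_{y,s}^*\Pi_yB_{y,s'})\Phi .$$
Both vectors have norm at most $2^c$. Therefore
$$\Big|\sum_{x,y}P(x,y)\langle a_x,b_y\rangle\Big|\le\|P\|\Big(\sum_x\|a_x\|^2\Big)^{1/2}\Big(\sum_y\|b_y\|^2\Big)^{1/2}\le N4^c.\qquad\square$$

## B Searching with Noisy Tests

The quantum protocol combines the recursion of [AA05] with the interleaved error reduction of [HMW03]. The classical one is in the spirit of [FRPU94].

*Proof of Lemma 4.1.* Let $K$ be least with $16^K\ge m$, and let $\delta$ be a small constant. For $0\le k\le K$, give each item a *level-$k$ test* with error $\delta64^{-k}$ and cost $O(k+1)$. Draw the coins of all tests in advance. Let $S_k$ be the set of items that pass levels $0,\dots,k$. A far item lies in $S_K$ with probability at least $1-2\delta$.

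Classically, test each item at successive levels until it fails. Accept if $S_K\ne\emptyset$ or if the cost exceeds a large multiple of $m$. When all items are near, the expected cost is $O(m)$ and $\Pr[S_K\ne\emptyset]\le\delta$.

*A quantum trial of height $k$.* Publicly label the leaves of a complete $16$-ary tree of height $k$ with independent uniform items. We define a unitary protocol $\mathcal A_j$, controlled on a node of height $j$ known to both players. It ends with both players holding the name of a leaf below that node, and Bob holding a flag. The protocol $\mathcal A_0$ sets the flag to the result of the level-$0$ test.

For $j\ge1$, let $\mathcal B_j$ be the following protocol. Alice prepares a uniform superposition of the $16$ children and sends Bob a copy in the standard basis. They then run $\mathcal A_{j-1}$ on that child. The protocol $\mathcal A_j$ runs $\mathcal B_j$ with one step of amplitude amplification. It then computes a new flag, the AND of the old flag and the level-$j$ test of the current leaf.

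The amplification step multiplies the flagged part of the state by $3-4q$, where $q$ is its probability. Its reflection about the all-zero workspace costs two qubits: Alice sends a bit saying whether her registers are zero, Bob applies the phase and returns the bit, and Alice erases it. The costs thus satisfy $T_j=3T_{j-1}+O(j)$, so $T_j=O(3^j)$. By induction, $\mathcal A_j$ flags only leaves labeled in $S_j$.

The trial applies amplitude amplification [BHMT02] to $\mathcal A_k$ at the root, with $O((4/3)^k)$ runs and total cost $O(4^k)$. It finds a flag with probability at least $1/2$ if $\mathcal A_k$ flags with probability at least $\frac12(9/16)^k$. It never finds one if no label is in $S_k$.

*The protocol.* Put $\varepsilon_k=2^{-7}\max\{2^{-k},2^{k-K}\}$, so that $\sum_k\varepsilon_k\le1/32$. For each $0\le k\le K$, run $\lceil12/\varepsilon_k\rceil$ independent trials of height $k$. Accept if any trial finds a flag. The cost is $\sum_kO(2^{K-k}4^k)=O(\sqrt m)$.

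If all items are near, the trials of height $k$ have $O(32^k)$ leaves in total. Each is labeled in $S_k$ with probability at most $\delta64^{-k}$. So the protocol accepts with probability $O(\delta)$.

Now suppose $S_K\ne\emptyset$, and put $s_k=|S_k|/m$. Let $k$ be least with $16^ks_k\ge\varepsilon_k$; it exists because $16^Ks_K\ge1$. In a trial of height $k$, call a leaf *isolated* if its label is in $S_k$ and, for each $1\le j\le k$, no other leaf below its ancestor of height $j$ is labeled in $S_{j-1}$. At most one leaf is isolated, so one exists with probability at least
$$16^ks_k\Big(1-\sum_{j=1}^k16^js_{j-1}\Big)\ge\varepsilon_k\Big(1-16\sum_j\varepsilon_j\Big)\ge\varepsilon_k/2 .$$
Along the ancestors of an isolated leaf, the flag probabilities satisfy $p_0=1$ and
$$p_j=\tfrac9{16}\,p_{j-1}\big(1-p_{j-1}/12\big)^2 .$$
Hence $\sum_jp_j\le16/7$ and $p_k\ge(1-\frac4{21})^2(9/16)^k>\frac12(9/16)^k$. Each trial of height $k$ therefore succeeds with probability at least $\varepsilon_k/4$, and the protocol accepts with probability at least $1-e^{-3}$. □
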